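# A short proof of asymptotic optimality for sequential anomaly detection with observation control

Claude

*Autonomous unpublished manuscript*

***Abstract*—There are M independent channels, of which K can be sampled at a time. Each follows one of two known densities, whose Kullback-Leibler numbers are positive and finite. Tsopelakos, Fellouris and Veeravalli showed that the Intersection rule (unknown number of anomalies) and the Gap rule (known number) minimize the expected sample size to first order, provided that the sampling frequencies converge completely to certain optimal values. We give one short, self-contained proof of both theorems under the same assumptions. By Ville's inequality, each suitably signed log-likelihood ratio stays forever above a straight line with an integrable random intercept, and this bounds the stopping time path by path. The same method shows that both of their sampling rules, the probabilistic and the deterministic, are asymptotically optimal with no further moment assumption.**

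Index Terms — Anomaly detection, sequential design of experiments, asymptotic optimality, Ville's inequality.

## I. Introduction

A system that monitors many data streams can often read only a few at once. To find the anomalous streams quickly and reliably, it must use past readings to decide what to read next and when to stop. The study of such problems goes back to Chernoff [4].

Song and Fellouris [5] established the asymptotic optimality of the Gap rule, and of the Intersection rule of De and Baron [6], when every stream is always observed. Sampling constraints were studied in [7], [8] for a known number of anomalies. Tsopelakos, Fellouris and Veeravalli [1] stated, without proofs, two theorems on the optimal performance under such constraints, one for an unknown and one for a known number of anomalies.

The closest work to ours is [2], where these theorems are proved in a broader framework. That paper works with summable and exponentially decaying sequences of probabilities. It has separate appendices for the lower bound, the upper bound and supporting lemmas. Its treatment of probabilistic sampling also needs an exponential consistency theorem, which rests on two more lemmas. Rules that order the test statistics are analyzed in [3] under higher moment conditions; consistency is obtained there from a moment of order greater than four [3, Corollary 4.1].

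In this paper, we prove the two theorems of [1] together. The main simplification is in the upper bound, where we make no estimate of the probability of stopping late or of a deviation at a given time. Ville's inequality, which is needed anyway for error control, gives a linear lower bound on the evidence in each channel that is valid at all times. The stopping time is then at most a deterministic term plus one integrable random variable that does not depend on the thresholds. The lower bound is the classical change-of-measure argument [2], [5], [9], written once for all cases.

The tools are old. Exponential moments of negative order are used in [4], and for a single random walk our Lemma 2 comes from the classical martingale bound on its maximum [10]. The exponential potential in Section V is of a kind familiar from load balancing [11].

Section II describes the model and Section III states the two theorems. Section IV contains their entire proof. Section V, which that proof does not need, treats the two sampling rules. Section VI discusses the scope of the results.

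## II. Problem formulation

Channel $i\in[M]=\{1,\dots,M\}$ has density $g_i$ if it is anomalous and $f_i$ otherwise, with respect to a $\sigma$-finite measure $\nu_i$. We assume only that

$$I_i=\int g_i\log\frac{g_i}{f_i}\,d\nu_i\in(0,\infty),\qquad D_i=\int f_i\log\frac{f_i}{g_i}\,d\nu_i\in(0,\infty).$$

In particular, $f_i$ and $g_i$ define equivalent measures. We write $P_A$ and $E_A$ for probability and expectation when the anomalous set is $A$.

Let $R_i(n)\in\{0,1\}$ indicate whether the observation $X_i(n)$ is taken at time $n\ge1$. We require $\sum_iR_i(n)=K$ for a fixed integer $1\le K\le M$.

Let $\mathcal G_0$ be trivial. For $n\geq0$, let $\mathcal F_n$ be generated by $\mathcal G_n$ and a randomization variable $Z(n)$, which is independent of $\mathcal G_n$ and whose law does not depend on $A$. The vector $R(n+1)$ is $\mathcal F_n$-measurable. Given $\mathcal F_n$, the observations taken at time $n+1$ are independent and have the densities specified by $A$. Together with $\mathcal F_n$, they generate $\mathcal G_{n+1}$. Independence across channels is implicit in [1] and explicit in [2].

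A procedure consists of a sampling rule $R$, an $\{\mathcal F_n\}$-stopping time $T\ge1$, and an $\mathcal F_T$-measurable set $\Delta$ of channels declared anomalous. Events concerning $\Delta$ are understood to include $\{T<\infty\}$.

### A. Two versions of the problem

In *Problem 1*, every $A\subseteq[M]$ is admissible. The class $C_{\alpha,\beta}$ contains the procedures with

$$P_A(\Delta\setminus A\ne\emptyset)\le\alpha,\qquad P_A(A\setminus\Delta\ne\emptyset)\le\beta\qquad\text{for all }A.$$

We let $\alpha,\beta\to0$ with $|\log\alpha|\sim r|\log\beta|$, for a fixed $r>0$.

In *Problem 2*, the admissible sets are those of a given size $L$, where $0<L<M$. The class $C_\gamma$ contains the procedures with $P_A(\Delta\ne A)\le\gamma$ for all admissible $A$. We let $\gamma\to0$.

### B. Notation

The sample count and the log-likelihood ratio (LLR) of channel $i$ are

$$N_i(n)=\sum_{s=1}^nR_i(s),\qquad \Lambda_i(n)=\sum_{s=1}^nR_i(s)\log\frac{g_i(X_i(s))}{f_i(X_i(s))}.$$

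The ordered LLRs are $\Lambda_{(1)}(n)\ge\dots\ge\Lambda_{(M)}(n)$, with ties broken by index. The current estimate $\hat A(n)$ is $\{i:\Lambda_i(n)\ge0\}$ in Problem 1, and the set of channels with the $L$ largest LLRs in Problem 2.

Below we define target frequencies $c_i^A$. The hypothesis on the sampling rule, which stays fixed as the error levels vary, is

$$\sum_{n\ge1}P_A\big(N_i(n)<\rho\,c_i^A\,n\big)<\infty\qquad\text{for all }i\in[M],\ \rho\in(0,1).\tag{F}$$

The hypothesis in [1] is that $\sum_nP_A(|N_i(n)/n-c_i^A|>\epsilon)<\infty$ for all $i$ and $\epsilon>0$, which implies (F). The one-sided form, taken from [2], also covers the case $\sum_ic_i^A<K$, in which some channels must be sampled more often than their targets.

## III. Main result

### A. Stopping and decision rules

The Intersection rule and the Gap rule stop at

$$T_{int}=\inf\{n\ge1:\Lambda_i(n)\notin(-a,b)\text{ for all }i\},$$

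$$T_{gap}=\inf\{n\ge1:\Lambda_{(L)}(n)-\Lambda_{(L+1)}(n)\ge d\},$$

and decide $\Delta_{int}=\hat A(T_{int})$ and $\Delta_{gap}=\hat A(T_{gap})$. The thresholds are

$$a=\log\frac M\beta,\qquad b=\log\frac M\alpha,\qquad d=\log\frac{L(M-L)}\gamma .$$

### B. Unknown number of anomalies

Put $\kappa_i=I_i$ for $i\in A$ and $\kappa_i=rD_i$ for $i\notin A$. Define

$$J_A^*=\min_i\kappa_i,\qquad K_A=J_A^*\sum_i\frac1{\kappa_i},\qquad v_A=\min\{K/K_A,1\}\,J_A^*,\qquad c_i^A=\frac{v_A}{\kappa_i}.$$

These are the quantities in [1, (16), (22)–(24)], including when $A=\emptyset$ or $A=[M]$.

**Theorem 1.** *For every sampling rule $R$, the procedure $(R,T_{int},\Delta_{int})$ belongs to $C_{\alpha,\beta}$. If $R$ satisfies (F) for a set $A\subseteq[M]$, then, as $\alpha,\beta\to0$ with $|\log\alpha|\sim r|\log\beta|$,*

$$E_A[T_{int}]\sim\frac{|\log\alpha|}{\min\{K/K_A,1\}\,J_A^*}\sim\inf_{C_{\alpha,\beta}}E_A[T].$$

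### C. Known number of anomalies

For $|A|=L$, put

$$I_A^*=\min_{i\in A}I_i,\quad D_A^*=\min_{j\notin A}D_j,\quad \hat K_A=\sum_{i\in A}\frac{I_A^*}{I_i},\quad \check K_A=\sum_{j\notin A}\frac{D_A^*}{D_j}.$$

If $I_A^*/\hat K_A\ge D_A^*/\check K_A$, let

$$x_A=\min\{K/\hat K_A,1\},\qquad y_A=\min\{(K-\hat K_A)^+/\check K_A,1\}.$$

Otherwise, let

$$x_A=\min\{(K-\check K_A)^+/\hat K_A,1\},\qquad y_A=\min\{K/\check K_A,1\}.$$

Set $v_A=x_AI_A^*+y_AD_A^*$. The targets are $c_i^A=x_AI_A^*/I_i$ for $i\in A$ and $c_j^A=y_AD_A^*/D_j$ for $j\notin A$. This agrees with [1, (28)–(30)].

**Theorem 2.** *For every sampling rule $R$, the procedure $(R,T_{gap},\Delta_{gap})$ belongs to $C_\gamma$. If $R$ satisfies (F) for a set $A$ with $|A|=L$, then, as $\gamma\to0$,*

$$E_A[T_{gap}]\sim\frac{|\log\gamma|}{x_AI_A^*+y_AD_A^*}\sim\inf_{C_\gamma}E_A[T].$$

## IV. Proof of Theorems 1 and 2

We use *Ville's inequality* [12]: if $(\zeta_n)$ is a positive supermartingale with $\zeta_0=1$, then

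$$P(\zeta_n\ge e^x\text{ for some }n)\le e^{-x}\quad(x\geq 0),\qquad\text{and hence}\qquad E\big[\sup_{n\ge0}\log\zeta_n\big]\le1.\tag{1}$$

### A. A common form of the two problems

Fix an admissible $A$, and write $P,E,v$ for $P_A,E_A,v_A$. Orient each LLR toward the truth:

$$(Y_i,\mu_i)=(\Lambda_i,I_i)\ \text{ for }i\in A,\qquad (Y_i,\mu_i)=(-\Lambda_i,D_i)\ \text{ for }i\notin A.$$

Whenever channel $i$ is sampled, the increment of $Y_i$ is, given the past, distributed as a variable $\xi_i$ with $E\xi_i=\mu_i$ and $Ee^{-\xi_i}=1$.

For $B\subseteq[M]$, put $Y_B=\sum_{i\in B}Y_i$, and let $P^B$ be the law obtained by reversing the status of the channels in $B$. Then

$$e^{-Y_B(n)}=\frac{dP^B}{dP}\bigg|_{\mathcal F_n},\tag{2}$$

which is a $P$-martingale starting at 1.

Let $\mathcal B$ be the family of singletons in Problem 1, and the family of pairs $\{i,j\}$ with $i\in A$, $j\notin A$ in Problem 2. To each $B\in\mathcal B$ attach an error level $\delta_B$, a threshold $h_B$ and a weight $r_B$:

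| Problem | $B$ | $\delta_B$ | $h_B$ | $r_B$ |
|---|---|---|---|---|
| 1 | $\{i\}$, $i\in A$ | $\alpha$ | $b$ | $1$ |
| 1 | $\{j\}$, $j\notin A$ | $\beta$ | $a$ | $r$ |
| 2 | $\{i,j\}$ | $\gamma$ | $d$ | $1$ |

Let $(\ell,\eta,T^*)$ be $(|\log\alpha|,\alpha+\beta,T_{int})$ in Problem 1 and $(|\log\gamma|,\gamma,T_{gap})$ in Problem 2. The definitions give three facts.

1. For each $B\in\mathcal B$, we have $r_Bh_B\sim r_B|\log\delta_B|\sim\ell$.
2. A procedure in the class with $P(T<\infty)=1$ has $P(\Delta=A)\ge1-\eta$, and $P^B(\Delta=A)\le\delta_B$ for each $B\in\mathcal B$.
3. If $1\le n<T^*$, then $Y_B(n)<h_B$ for some $B\in\mathcal B$.

**Lemma 1.** *On the set of $c\in[0,1]^M$ with $\sum_ic_i\le K$, the function*

$$Q(c)=\min_{B\in\mathcal B}\ r_B\sum_{i\in B}c_i\mu_i$$

*has maximum $v>0$, attained at $c^A$.*

*Proof.* In Problem 1, $Q(c)=\min_ic_i\kappa_i$. The cheapest way to achieve a value $t$ is $c_i=t/\kappa_i$. This is feasible exactly when $t\le J_A^*$ and $tK_A/J_A^*\le K$, that is, when $t\le v$.

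In Problem 2, $Q(c)=xI_A^*+yD_A^*$, where $xI_A^*=\min_{i\in A}c_iI_i$ and $yD_A^*=\min_{j\notin A}c_jD_j$. The cheapest way to achieve $(x,y)$ is $c_i=xI_A^*/I_i$, $c_j=yD_A^*/D_j$. This is feasible exactly when $x,y\le1$ and $x\hat K_A+y\check K_A\le K$. A unit of budget earns $I_A^*/\hat K_A$ if spent on $x$, and $D_A^*/\check K_A$ if spent on $y$. It is therefore optimal to fill the more profitable variable first, which gives $(x_A,y_A)$. ∎

### B. Error control

By (1) and (2), $Y_B$ ever reaches $(-\infty,-x]$ with probability at most $e^{-x}$.

A false alarm of the Intersection rule requires $Y_j(T^*)\le-b$ for some $j\notin A$. A missed detection requires $Y_i(T^*)\le-a$ for some $i\in A$. These events have probabilities at most $Me^{-b}=\alpha$ and $Me^{-a}=\beta$.

If the Gap rule errs, choose $i\in A\setminus\Delta$ and $j\in\Delta\setminus A$. Then $Y_{\{i,j\}}(T^*)\le-d$, so the error probability is at most $L(M-L)e^{-d}=\gamma$.

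Since $A$ was arbitrary, both procedures belong to their classes.

### C. Lower bound

Take any procedure in the class with $ET<\infty$, and put $c_i=EN_i(T)/ET$. This vector is feasible in Lemma 1. Since $R_i(s)\mathbf 1\{T\ge s\}$ is $\mathcal F_{s-1}$-measurable and $\xi_i$ is integrable, Fubini's theorem gives Wald's identity

$$EY_i(T)=\mu_i\,EN_i(T)=c_i\mu_i\,ET.$$

Let $G=\{\Delta=A\}$ and $B\in\mathcal B$. Applying (2) on each event $\{T=n\}$, and then fact 2, we get

$$E\exp\big(|\log\delta_B|\,\mathbf 1_G-Y_B(T)\big)\le\delta_B^{-1}P^B(G)+1\le2.$$

By Jensen's inequality, $EY_B(T)\ge(1-\eta)|\log\delta_B|-\log2$. Consequently,

$$v\,ET\ \ge\ Q(c)\,ET\ =\ \min_{B\in\mathcal B}r_B\,EY_B(T)\ \ge\ \min_{B\in\mathcal B}r_B\big((1-\eta)|\log\delta_B|-\log2\big).$$

The right side does not depend on the procedure, and it is asymptotic to $\ell$ by fact 1. Hence $\inf ET\ge(1-o(1))\,\ell/v$.

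### D. Upper bound

**Lemma 2.** *For every sampling rule and every $\rho\in(0,1)$, there is an integrable $W\ge0$ such that*

$$Y_i(n)\ge\rho\mu_iN_i(n)-W\qquad\text{for all }i\text{ and all }n\ge0.$$

*Proof.* The quotient $(1-e^{-\theta\xi_i})/\theta$ is integrable at $\theta=1$ and increases to $\xi_i$ as $\theta\downarrow0$. By monotone convergence, there is a $\theta\in(0,1]$ with

$$Ee^{-\theta\xi_i}\le1-\rho\theta\mu_i\le e^{-\rho\theta\mu_i}\qquad\text{for all }i.\tag{3}$$

Thus $\exp\{\theta(\rho\mu_iN_i(n)-Y_i(n))\}$ is a supermartingale starting at 1. By (1), the variable $W=\sum_i\sup_{n\ge0}(\rho\mu_iN_i(n)-Y_i(n))$ has mean at most $M/\theta$. ∎

Now assume (F). Let $V_i$ be the number of times $n\ge0$ at which $N_i(n)<\rho c_i^An$. Condition (F) says precisely that $EV_i<\infty$. If $n\ge V_i$, one of the $V_i+1$ times $n-V_i,\dots,n$ is not of this kind. Since $N_i$ is nondecreasing,

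$$N_i(n)\ge\rho c_i^A(n-V_i),$$

and this is trivial for $n<V_i$. Substitute this in Lemma 2, and rename $\rho^2$ as $\rho$. We find that for each $\rho\in(0,1)$ there is an integrable $W\ge0$, not depending on the error levels, with

$$Y_i(n)\ge\rho\,c_i^A\mu_i\,n-W\qquad\text{for all }i\text{ and all }n\ge0.\tag{4}$$

For $1\le n<T^*$, take the set $B$ given by fact 3. Since $Q(c^A)=v$ and $|B|\le2$,

$$\rho vn\ \le\ r_B\sum_{i\in B}\rho c_i^A\mu_in\ \le\ r_B\,(h_B+2W).$$

Therefore, almost surely,

$$T^*\le1+\frac{\max_Br_Bh_B+2W\max_Br_B}{\rho v}.\tag{5}$$

Taking expectations and using fact 1 gives $\limsup ET^*/\ell\le1/(\rho v)$. Let $\rho\uparrow1$. Together with Sections IV-B and IV-C, this proves both theorems. ∎

## V. Sampling rules

The proof used (F) only to obtain (4). We now verify (4) directly for the two sampling rules of [1].

At time $n\geq 0$, write $C=\hat A(n)$ and $p_i(n)=P(R_i(n+1)=1\mid\mathcal G_n)$. Call $C$ and $C^c$ the two *sides*. List $C$ by increasing LLR and $C^c$ by decreasing LLR. Both rules will satisfy

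$$\sum_{i\in H}p_i(n)\ge\sum_{i\in H}c_i^C\qquad\text{for every initial segment }H\text{ of either side.}\tag{6}$$

### A. Probabilistic sampling

This rule draws a set of $K$ channels from a distribution that depends only on $C$ and includes each $i$ with probability at least $c_i^C$. Such a distribution exists, because $c^C$ is dominated by a point of $\{c\in[0,1]^M:\sum_ic_i=K\}$, and the vertices of this polytope are the indicators of sets of size $K$. Condition (6) is immediate.

### B. Deterministic sampling

Let $s=\sum_{i\in C}c_i^C$, and draw $m\in\{\lfloor s\rfloor,\lceil s\rceil\}$ with mean $s$. Sample the first $m$ channels of $C$ and the first $\min\{K-m,|C^c|\}$ channels of $C^c$. Fill any remaining places arbitrarily.

The function $\min\{k,\cdot\}$ is linear between consecutive integers when $k$ is an integer. So, among the first $k$ channels of a side, the expected number sampled is at least $\min\{k,s\}$ for $C$ and at least $\min\{k,K-s\}$ for $C^c$. Since $c_i^C\le1$ and $\sum_{i\notin C}c_i^C\le K-s$, condition (6) holds.

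### C. Asymptotic optimality

**Theorem 3.** *In either problem, let the sampling rule satisfy (6) at every time. Then the asymptotic equivalences of Theorem 1 or Theorem 2, respectively, hold for every admissible $A$. The probabilistic rule also satisfies (F) for every admissible $A$.*

*Proof. Step 1: the number $U$ of times $n\ge0$ with $\hat A(n)\ne A$ is integrable.*

Call channel $k$ *doubtful* at time $n$ if $Y_k(n)+Y_{k'}(n)\le0$ for some $k'\in[M]$. Take $W$ from Lemma 2 with $\rho=1/2$. A doubtful channel has $N_k(n)\le4W/\mu_k$. Hence the total number of samples ever drawn from currently doubtful channels is at most $\sum_k(1+4W/\mu_k)$.

Suppose $C=\hat A(n)\ne A$. We claim that some initial segment of a side consists of doubtful channels and ends at a channel with positive target under $C$.

- In Problem 1, take a misclassified channel $j$, so that $Y_j(n)=-|\Lambda_j(n)|$ and $c_j^C>0$. Every $k$ in the segment ending at $j$ has $|\Lambda_k(n)|\le|\Lambda_j(n)|$, and is thus doubtful.
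- In Problem 2, take $i\in A\setminus C$ and $j\in C\setminus A$. Every $k$ in the segments ending at $i$ and at $j$ has $\Lambda_i(n)\le\Lambda_k(n)\le\Lambda_j(n)$. It is doubtful, with $k'=j$ if $k\in A$ and $k'=i$ otherwise. Since $x_C+y_C>0$, one of $c_i^C,c_j^C$ is positive.

Let $q$ be the smallest positive number among all targets of all admissible sets. By the claim and (6), whenever $\hat A(n)\ne A$, the conditional expected number of doubtful channels sampled next is at least $q$. Summing over $n$ gives

$$q\,EU\le\sum_k(1+4EW/\mu_k)<\infty.$$

*Step 2: (4) holds.*

Fix $\rho\in(0,1)$ and take $\theta$ from (3). Let $S$ be $A$ or $A^c$, assumed nonempty. By the definition of the targets, $c_i^A\mu_i$ has a common value $\sigma\geq 0$ for $i\in S$. Put

$$\Phi(n)=\sum_{i\in S}\frac{e^{-\theta Y_i(n)}}{\mu_i}.$$

By (3),

$$E[\Phi(n+1)\mid\mathcal G_n]\le\Phi(n)-\rho\theta\sum_{i\in S}p_i(n)e^{-\theta Y_i(n)}.$$

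When $\hat A(n)=A$, the set $S$ is a side, and $e^{-\theta Y_i(n)}$ is nonincreasing along its list. Summation by parts and (6) then give

$$\sum_{i\in S}p_i(n)e^{-\theta Y_i(n)}\ge\sum_{i\in S}c_i^Ae^{-\theta Y_i(n)}=\sigma\Phi(n).$$

Let $\Gamma(n)\ge n-U$ count the times $0\le t<n$ with $\hat A(t)=A$. The last two displays show that $e^{\rho\theta\sigma\Gamma(n)}\Phi(n)/\Phi(0)$ is a $\{\mathcal G_n\}$-supermartingale. By (1), the supremum $W_S$ of its logarithm is integrable. Keeping one term of $\Phi$, we obtain

$$Y_i(n)\ge\rho\sigma(n-U)-\frac{W_S+\log(\mu_i\Phi(0))}{\theta},\qquad i\in S,\ n\geq 0.$$

By Step 1, this gives (4), and the asymptotic equivalences follow as in Section IV.

*Step 3: the probabilistic rule satisfies (F).*

We may assume $c_i^A>0$. Put $\epsilon=(1-\rho)c_i^A/2$. We have $\sum_{t<n}p_i(t)\ge c_i^An-U$, and $N_i(n)-\sum_{t<n}p_i(t)$ is a martingale with increments in $[-1,1]$. By the Azuma–Hoeffding inequality, such a martingale is below $-\epsilon n$ at time $n$ with probability at most $e^{-\epsilon^2n/2}$. Hence

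$$P\big(N_i(n)<\rho c_i^An\big)\le P(U>\epsilon n)+e^{-\epsilon^2n/2}.$$

The right side is summable because $EU<\infty$. ∎

## VI. Discussion

The stopping time depends on the sampling rule only through the evidence it accumulates, and (4) is all that we need to know about that evidence. The frequency condition (F) is one way to obtain (4). For the deterministic rule we bypass (F), and we do not claim that it holds under first moments alone.

We have treated the two problems of [1], to first order. We have not treated the general lower and upper bounds on the number of anomalies that are allowed in [2], [3]. Our lower bound does cover the weaker sampling constraint of those papers, since it uses only $\sum_iEN_i(T)\le K\,ET$.
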